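\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Direct Proof of the Test Data Sensitivity Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian learning with the log loss, epistemic uncertainty is a conditional mutual information. Futami and Iwata expressed it exactly through three quantities: the information between the parameter and the training data, the sensitivity of the test point to each training point, and the interactions among training points. However, their proof passes through two lemmas, a recursion over the sample size, and a comparison of marginal likelihoods. We give a proof that needs none of these steps. It fixes one training point and expands, by the chain rule, its information about the later training points, the test point, and the parameter. The three groups of terms in this expansion are those of the theorem. The argument also covers infinite information values, gives a version for data that are not identically distributed, and yields the decomposition for meta-learning.
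\end{abstract}

\section{Introduction}
A Bayesian prediction is uncertain for two reasons. The labels are noisy even when the model parameter is known, and a finite sample does not determine that parameter. The two contributions are called aleatoric and epistemic uncertainty. For well-specified models with the log loss, Xu and Raginsky \cite{xu} identified the epistemic part with a {\bf conditional mutual information (CMI)}. They bounded it by the mutual information (MI) between the parameter and the training data, divided by the sample size. Jose, Park, and Simeone \cite{jose} obtained a corresponding bound for meta-learning.

Futami and Iwata \cite{fi} determined the gaps in both bounds. Their main theorem splits the first gap into the {\bf sensitivities} of the test point to the training points and a double sum of interactions within the training set. Their proof is elementary but indirect. It tracks how the CMI changes with the sample size, and the terms of the theorem accumulate as the remainders of a recursion.

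In this paper, we obtain all the terms from a single chain-rule expansion. The proof is the three-line calculation in Eqs.~\eqref{step1}--\eqref{step3}, summed over the training points, and it uses no auxiliary lemma. We state the result as Theorem~\ref{thm_main} and compare the two proofs in Sec.~\ref{sec_compare}. Because symmetry enters only in the last line, the first two lines give a decomposition for data with different distributions (Corollary~\ref{cor_general}). We also deduce the meta-learning theorem of \cite{fi} (Theorem~\ref{thm_meta}). Both theorems are due to Futami and Iwata, and our contribution is the proof.

\section{Preliminaries}
All random variables take values in standard Borel spaces. We use the usual definition
\[
I(A;B|C):=\mathbb{E}\,\mathrm{KL}\big(P_{A,B|C}\,\|\,P_{A|C}\otimes P_{B|C}\big)\in[0,\infty].
\]
This quantity is symmetric in $A$ and $B$, depends only on the joint distribution, and vanishes when $A$ and $B$ are independent given $C$. The only result we quote is the {\bf chain rule}
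\begin{align}\label{chain}
I(A;B_1,\dots,B_r|C)=\sum_{j=1}^{r}I(A;B_j|C,B_1,\dots,B_{j-1}),
\end{align}
which holds in $[0,\infty]$; see \cite[Sec.~3.6]{pinsker}. Empty sums are zero, and an empty tuple is a constant.

\subsection{Bayesian Learning}
We follow the setting of \cite{xu,fi}. Let $W$ be the model parameter, $Z_1,\dots,Z_N$ the training points with $N\geq1$, and $Z$ the test point. We write $Z^n:=(Z_1,\dots,Z_n)$, and $Z^{n\backslash k}$ is this tuple with $Z_k$ removed. The data are i.i.d.\ given $W$:
\begin{align}\label{joint}
p(W,Z^N,Z)=p(W)\,p(Z|W)\prod_{n=1}^Np(Z_n|W).
\end{align}
In particular, exchanging any two of the $N+1$ data points preserves the joint distribution. In supervised learning, each point is an input--output pair, and the input distribution is assumed not to depend on the parameter:
\begin{align}\label{input}
Z=(X,Y),\qquad p(Z|W)=p(X)\,p(Y|X,W).
\end{align}
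The minimum excess risk for the log loss is the CMI $I(W;Y|X,Z^N)$, and the bound of \cite{xu} is $I(W;Y|X,Z^N)\leq I(W;Z^N)/N$.

\subsection{Bayesian Meta-learning}\label{sec_metasetting}
In the hierarchical model of \cite{jose}, the task parameters $W_1,\dots,W_M,W$ are i.i.d.\ given a hyperparameter $U$, where $M\geq1$. The $m$-th meta-training dataset $D_m$ consists of $N$ i.i.d.\ points from $p(Z|W_m)$, and $W$ generates $(Z^N,Z)$ as above. We define $D^m$ and $D^{M\backslash m}$ as we did for data points. After integrating out $W_1,\dots,W_M$, the joint distribution is
\begin{align}\label{joint_meta}
p(U)\Big(\prod_{m=1}^Mp(D_m|U)\Big)\,p(W|U)\,p(Z|W)\prod_{n=1}^Np(Z_n|W).
\end{align}
By construction, the datasets $D_1,\dots,D_M,Z^N$ are i.i.d.\ given $U$.

\section{Direct Characterization of CMI}
This section states the decomposition and explains where its terms come from. Complete proofs are in the appendices.

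\subsection{Chain-rule Decomposition of CMI}
Eq.~\eqref{original} below is Theorem~1 of \cite{fi}. We derive it from a form without subtraction, which needs no finiteness assumption.

\begin{theorem}\label{thm_main}
Every distribution of the form in Eq.~\eqref{joint} satisfies, in $[0,\infty]$,
\begin{align}\label{additive}
I(W;Z^N)=N\,I(W;Z|Z^N)&+\sum_{k=1}^NI(Z;Z_k|Z^{N\backslash k})\notag\\
&+\sum_{k=1}^{N-1}\sum_{n=k}^{N-1}I(Z_{n+1};Z_n|Z^{n-1}).
\end{align}
If Eq.~\eqref{input} also holds, then
\begin{align}\label{original}
I(W;Y|X,Z^N)=\frac1NI(W;Z^N)&-\frac1N\sum_{k=1}^NI(Z;Z_k|Z^{N\backslash k})\notag\\
&-\frac1N\sum_{k=1}^{N-1}\sum_{n=k}^{N-1}I(Z_{n+1};Z_n|Z^{n-1})
\end{align}
whenever the right-hand side is defined, that is, not of the form $\infty-\infty$.
\end{theorem}

The idea is to list the variables with the parameter {\it last}:
\[
Z_1,\ \dots,\ Z_N,\ Z,\ W.
\]
The point $Z_k$ contributes $I(Z_k;W|Z^{k-1})$ to the MI. Since $Z_k$ depends on the other points only through $W$, this contribution equals its information about everything after it in the list, given everything before it. We expand that information in the order of the list. The later training points give the $k$-th row of the double sum, the test point gives the $k$-th sensitivity, and the parameter gives one copy of the CMI.

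The common distribution of the data is used only to rename terms. Without the renaming, we have the following identity.

\begin{corollary}\label{cor_general}
If $Z_1,\dots,Z_N,Z$ are independent given $W$, with arbitrary conditional distributions, then
\begin{align*}
I(W;Z^N)=\sum_{k=1}^NI(W;Z_k|Z^{N\backslash k},Z)&+\sum_{k=1}^NI(Z;Z_k|Z^{N\backslash k})\\
&+\sum_{k=1}^{N-1}\sum_{n=k}^{N-1}I(Z_{n+1};Z_k|Z^{n\backslash k}).
\end{align*}
\end{corollary}

This covers fixed inputs and a shifted test distribution. The first sum now measures the epistemic uncertainty at each training point given all the other points, and the double sum has one term for each pair of training points.

\subsection{Erasure Model}
In the following example, the expansion becomes a division into cases. Let $W$ be a fair bit, let $X$ be $1$ with probability $a$ and $0$ with probability $b=1-a$, and put $Y=XW$. A data point reveals $W$ exactly when its input is $1$. Measured in bits, $I(Z_k;W|Z^{k-1})=ab^{k-1}$ is the probability that $Z_k$ is the first revealing point. In that event, the next revealing point is a training point $Z_{n+1}$, or it is the test point, or there is none. Hence
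\[
ab^{k-1}=\sum_{n=k}^{N-1}\underbrace{a^2b^{n-1}}_{I(Z_{n+1};Z_n|Z^{n-1})}
+\underbrace{a^2b^{N-1}}_{I(Z;Z_k|Z^{N\backslash k})}
+\underbrace{ab^N}_{I(W;Y|X,Z^N)}.
\]
The sum over $k$ is Eq.~\eqref{additive}. For a general model, the chain rule takes the place of this division into cases.

\subsection{Comparison with the Existing Proof}\label{sec_compare}
The proof in \cite[Appendix~A]{fi} has five stages.
\begin{enumerate}
\item An entropy identity is recorded (Lemma~3 there).
\item With the symmetry of the data, it is converted into the recursion (Lemma~4 there)
\[
I(W;Z_{n+1}|Z^n)=I(W;Z_n|Z^{n-1})-I(Z_{n+1};Z_n|Z^{n-1}).
\]
\item The recursion is iterated inside the chain-rule expansion of $I(W;Z^N)$, which produces the double sum.
\item Expected log marginal likelihoods are compared to bring the remaining terms into leave-one-out form.
\item The recursion is applied again, with permuted indices, to introduce the test point and the sensitivities.
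\end{enumerate}
Our proof keeps the chain rule and the symmetry of the data, both of which that proof also uses, and replaces the five stages by one expansion. The sensitivity $I(Z;Z_k|Z^{N\backslash k})$ needs no separate treatment: when the expansion reaches $Z$, the variables being conditioned on are exactly $Z^{N\backslash k}$.

One can shorten the existing route by writing every term as a first or second difference of $n\mapsto H(Z^n)$ or $n\mapsto I(W;Z^n)$ and summing by parts. That argument still has to translate each kind of term into a difference, verify a summation identity, and assume that the sequence is finite. The proof of Eq.~\eqref{additive} in Appendix~\ref{app_main} has none of these steps, because it only adds nonnegative terms.

\section{Direct Characterization of CMI in Meta-learning}
The hierarchical model contains two conditionally i.i.d.\ sequences: the datasets given $U$, and the meta-test points given $W$. We collect the sensitivities and interactions of each sequence as
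\begin{align*}
S_{\mathrm{task}}&:=\sum_{k=1}^MI(Z^N;D_k|D^{M\backslash k})+\sum_{k=1}^{M-1}\sum_{m=k}^{M-1}I(D_{m+1};D_m|D^{m-1}),\\
S_{\mathrm{data}}&:=\sum_{k=1}^NI(Z;Z_k|Z^{N\backslash k},D^M)+\sum_{k=1}^{N-1}\sum_{n=k}^{N-1}I(Z_{n+1};Z_n|Z^{n-1},D^M).
\end{align*}
In this notation, Theorem~6 of \cite{fi} reads as follows.

\begin{theorem}\label{thm_meta}
In the model of Sec.~\ref{sec_metasetting}, with Eq.~\eqref{input},
\[
I(W;Y|X,Z^N,D^M)=\frac{I(W;Z^N|U)}{N}+\frac{I(U;D^M)}{NM}-\frac{S_{\mathrm{task}}}{NM}-\frac{S_{\mathrm{data}}}{N}
\]
whenever the right-hand side is defined.
\end{theorem}

Eq.~\eqref{additive} does not require the data to be input--output pairs, so it applies to both sequences. The task-level recursion of \cite[Lemmas~5 and~6]{fi} is therefore not needed either.

\section{Related Work}
The closest work is that of Futami and Iwata \cite{fi}, whose proofs are the only earlier ones of Theorems~\ref{thm_main} and~\ref{thm_meta} that we know. Their recursion is an exact version of the monotonicity argument of Xu and Raginsky \cite{xu}. Both papers use the expansion $I(W;Z^N)=\sum_kI(W;Z_k|Z^{k-1})$, as we do. The splitting of information between the two levels of meta-learning in Eq.~\eqref{link} is taken from \cite{jose,fi}.

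Pairing a variable with its successors, given its predecessors, is a known device in the study of Han's dual total correlation \cite{han}. For finite alphabets, this quantity is
\[
H(Z^N)-\sum_{k=1}^NH(Z_k|Z^{N\backslash k})=\sum_{k=1}^{N-1}I(Z_k;Z_{k+1},\dots,Z_N|Z^{k-1}),
\]
and Austin \cite{austin} develops its theory on general spaces. Our expansion uses the same pairing, with $Z$ and $W$ appended to the successors. It shows in particular that the double sum in Theorem~\ref{thm_main} is the dual total correlation of the training data. Dropping the first two sums in Corollary~\ref{cor_general} recovers the known fact that this quantity is at most $I(W;Z^N)$; see Li and El Gamal \cite{li} and \cite[Proposition~8.1]{austin}.

The use of successive differences of block entropy, mentioned in Sec.~\ref{sec_compare}, is standard for stationary processes; see Crutchfield and Feldman \cite{cf}. In that setting, the MI between blocks can likewise be written as a sum of pairwise CMIs \cite{debowski}.

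\section{Conclusion}
We derived the decomposition of Futami and Iwata by placing the parameter after the data and expanding the contribution of each training point by the chain rule. Conditional independence gives the decomposition, and the common distribution of the data puts it into its stated form. Applying the same identity to tasks and to data points gives the result for meta-learning.

\begin{thebibliography}{9}
\bibitem{austin}
T.~Austin. Multi-variate correlation and mixtures of product measures. {\it Kybernetika}, 56(3):459--499, 2020.

\bibitem{cf}
J.~P. Crutchfield and D.~P. Feldman. Regularities unseen, randomness observed: Levels of entropy convergence. {\it Chaos}, 13(1):25--54, 2003.

\bibitem{debowski}
{\L}.~D\k{e}bowski. Mixing, ergodic, and nonergodic processes with rapidly growing information between blocks. arXiv:1103.3952.

\bibitem{fi}
F.~Futami and T.~Iwata. Information-theoretic analysis of test data sensitivity in uncertainty. arXiv:2307.12456, 2023. Conference version: Information-theoretic analysis of Bayesian test data sensitivity, {\it AISTATS}, PMLR 238:1099--1107, 2024. Our numbering and comparisons refer to the arXiv version.

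\bibitem{han}
T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations. {\it Information and Control}, 36(2):133--156, 1978.

\bibitem{jose}
S.~T. Jose, S.~Park, and O.~Simeone. Information-theoretic analysis of epistemic uncertainty in Bayesian meta-learning. {\it AISTATS}, 2022. arXiv:2106.00252.

\bibitem{li}
C.~T. Li and A.~El Gamal. Distributed simulation of continuous random variables. arXiv:1601.05875.

\bibitem{pinsker}
M.~S. Pinsker. {\it Information and Information Stability of Random Variables and Processes}. Holden-Day, 1964.

\bibitem{xu}
A.~Xu and M.~Raginsky. Minimum excess risk in Bayesian learning. arXiv:2012.14868.
\end{thebibliography}

\appendix

\section{Proofs of Theorem~\ref{thm_main} and Corollary~\ref{cor_general}}\label{app_main}
\begin{proof}[Proof of Theorem~\ref{thm_main}]
For $1\leq k\leq N$,
\begin{align}
&I(Z_k;W|Z^{k-1})=I(Z_k;\,Z_{k+1},\dots,Z_N,Z,W\,|Z^{k-1})\label{step1}\\
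&\quad=\sum_{n=k}^{N-1}I(Z_k;Z_{n+1}|Z^{n\backslash k})+I(Z_k;Z|Z^{N\backslash k})+I(Z_k;W|Z^{N\backslash k},Z)\label{step2}\\
&\quad=\sum_{n=k}^{N-1}I(Z_n;Z_{n+1}|Z^{n-1})+I(Z_k;Z|Z^{N\backslash k})+I(Z;W|Z^N).\label{step3}
\end{align}
Eq.~\eqref{step1} is the chain rule~\eqref{chain} with $W$ taken first, since $Z_k$ is independent of all the other points given $W$. Eq.~\eqref{step2} is the chain rule in the order written. Eq.~\eqref{step3} exchanges $Z_k$ with $Z_n$ in the $n$-th summand, and $Z_k$ with $Z$ in the last term. Summing over $k$ gives Eq.~\eqref{additive}, because the left-hand sides add up to $I(W;Z^N)$ by the chain rule.

Under Eq.~\eqref{input}, $X$ is independent of $(W,Z^N)$, so the chain rule gives $I(W;Z|Z^N)=I(W;Y|X,Z^N)$. If the two sums in Eq.~\eqref{additive} are finite, subtracting them and dividing by $N$ gives Eq.~\eqref{original}. Otherwise, $I(W;Z^N)$ is also infinite, and the right-hand side of Eq.~\eqref{original} is undefined.
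\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_general}]
Eqs.~\eqref{step1} and~\eqref{step2} use only conditional independence. Sum them over $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm_meta} in Meta-learning}
\begin{proof}
Apply Eq.~\eqref{additive} with parameter $U$, training points $D_1,\dots,D_M$, and test point $Z^N$:
\begin{align}\label{tasklevel}
I(U;D^M)=M\,I(U;Z^N|D^M)+S_{\mathrm{task}}.
\end{align}
Given $D^M=d$, the variables $(W,Z^N,Z)$ satisfy Eqs.~\eqref{joint} and~\eqref{input} with the prior $p(W|d)$. Apply Eq.~\eqref{additive} to this distribution, use the independence of $X$ as in Appendix~\ref{app_main}, and average over $d$:
\begin{align}\label{datalevel}
I(W;Z^N|D^M)=N\,I(W;Y|X,Z^N,D^M)+S_{\mathrm{data}}.
\end{align}
By Eq.~\eqref{joint_meta}, $Z^N$ is independent of $U$ given $(W,D^M)$, and $(W,Z^N)$ is independent of $D^M$ given $U$. Expanding $I(U,W;Z^N|D^M)$ in its two orders therefore gives
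\begin{align}\label{link}
I(W;Z^N|D^M)=I(U;Z^N|D^M)+I(W;Z^N|U).
\end{align}
Using Eqs.~\eqref{tasklevel}, \eqref{link}, and~\eqref{datalevel} in turn, we obtain, in $[0,\infty]$,
\[
I(W;Z^N|U)+\frac{I(U;D^M)}{M}=N\,I(W;Y|X,Z^N,D^M)+S_{\mathrm{data}}+\frac{S_{\mathrm{task}}}{M}.
\]
If $S_{\mathrm{data}}$ and $S_{\mathrm{task}}$ are finite, we subtract the last two terms and divide by $N$. Otherwise, both sides are infinite, and the right-hand side in Theorem~\ref{thm_meta} is undefined.
\end{proof}

\end{document}
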